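\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Uni}[1]{\textup{(U$_{#1}$)}}
\newcommand{\Safe}{\textup{(S$_\delta$)}}

\title{The Statistical Price of Pseudo-Concavity\\ in Real-Time Monopoly Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monopoly price can be learnt in real time by gradient ascent on a smoothed revenue. Log-concave kernels keep this objective pseudo-concave, but their bias is at best of second order. The usual higher-order kernels are more accurate, but create bad local maxima. We ask how accurate a surrogate can be if its landscape must remain benign, and determine the answer up to constants. For bid densities with $\beta\ge2$ derivatives, the best bias-variance trade-off after $t$ bids is $t^{-4/5}$ if the surrogate must be unimodal for all regular bidders, $t^{-(\beta+2)/(\beta+3)}$ if it must be so for all bidders with monotone hazard rate, and $t^{-(4\beta+4)/(4\beta+7)}$ if it must only avoid bad local maxima. The lower bounds cover surrogates that are not convolutions. The upper bounds are attained with constant memory and update time, by signed kernels of arbitrary order that preserve the shape of revenue curves.
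\end{abstract}

\section*{Introduction}

A seller who runs billions of auctions a day cannot revisit old bids whenever she updates a reserve price. \citet{croissant} proposed to keep only the current reserve, and to move it along the gradient of the instantaneous revenue convolved with a kernel. Their kernels are positive and log-concave. By a theorem of \citet{ibragimov}, the smoothed revenue of every regular bidder then has a single peak, at every bandwidth and however rough the bid density is.

\paragraph{Shape vs.\ accuracy.} A positive kernel of bandwidth $\sigma$ has a bias of order at least $\sigma^2$, so it gains nothing from derivatives of the density beyond the second. The textbook remedy is a kernel with vanishing moments, which must take negative values. For revenue, this remedy is dangerous. Take a bidder whose value is uniform on $[0,1]$ and who caps his bid at $0.9$. His revenue curve peaks at the price $0.5$, where it equals $0.25$, and jumps from $0.09$ to $0$ at the cap. If a continuous, compactly supported kernel has a negative lobe, then at bandwidth $\sigma$ this jump produces a \emph{positive} gradient of order $1/\sigma$ near the cap. The smoothed revenue has a local maximum there which loses more than half of the revenue, and shrinking $\sigma$ does not remove it.

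\paragraph{The question.} A seller would like to learn quickly when the bidder is smooth, and to keep a benign landscape when he is not. How accurate can a surrogate be under this constraint? Classical saturation theorems suggest that second order is the limit. We show that it is the limit if one insists on a single peak for all regular bidders. For bidders with monotone hazard rate (MHR) it is not: every order can be reached, but each derivative beyond the second is worth exactly one half of its usual value. If one only forbids bad local maxima, it is worth exactly two thirds.

\paragraph{Structure of the paper.} Sec.~\ref{sec:setting} defines the two landscape requirements, and Sec.~\ref{sec:related} discusses earlier work and summarises the results. We construct the kernels in Sec.~\ref{sec:kernels} and give convergence rates in Sec.~\ref{sec:rates}. Sec.~\ref{sec:lower} contains the matching lower bounds. Full proofs are in the appendices.

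\section{Setting}\label{sec:setting}

Bids $b_1,b_2,\dots$ are drawn independently from a distribution $F$ on $[0,1]$, with density $f$ and survival function $S=1-F$. A reserve $r$ earns $p(r,b)=r\one_{0\le r\le b}$. The monopoly revenue is $\Pi(r)=\E_F\,p(r,b)=rS(r)$, and a monopoly price $r^*$ maximises it. In terms of the hazard rate $\lambda=f/S$ and the virtual value $\psi(y)=y-1/\lambda(y)$,
\begin{equation}\label{eq:slope}
\Pi'(y)=S(y)-yf(y)=-\psi(y)f(y),\qquad \frac{\Pi'(y)}{\Pi(y)}=\frac1y-\frac1{y-\psi(y)} .
\end{equation}

\paragraph{Bidders.} For $\alpha\in[0,1]$, let $\cR_\alpha$ be the set of distributions with support $[0,\bar b]$, for some $\bar b\le1$, whose density is continuous and positive on $(0,\bar b)$ and for which $\psi(y)-\alpha y$ is non-decreasing there. This is the $\alpha$-strong regularity of \citet{cole}. The class $\cR_0$ consists of the regular bidders and $\cR_1$ of the MHR bidders.

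We fix a smoothness $\beta\ge2$. The H\"older norm $\|f\|_\beta$ on $[0,1]$ is the largest of the sup norms of $f,\dots,f^{(\lceil\beta\rceil-1)}$ and the H\"older constant of $f^{(\lceil\beta\rceil-1)}$ with exponent $\beta-\lceil\beta\rceil+1$.

\paragraph{Surrogates.} Reserves lie in a compact interval $\cC\subset(0,1)$. A first-order method sees a surrogate only through its gradient, so we call \emph{surrogate} any function $g:\cC\times[0,1]\to\R$ with $g(r,\cdot)\in L^2$ for each $r$. We write $G_F(r)=\E_F\,g(r,b)$. Online Gradient Ascent (OGA) is the recursion
\begin{equation}\label{eq:oga}
r_t=\mathrm{proj}_\cC\big(r_{t-1}+\gamma_t\,g(r_{t-1},b_t)\big).
\end{equation}
A kernel $k$ gives the smoothed revenue $p_k(r,b)=\int p(r+x,b)k(x)\de x$ and the surrogate $g=\partial_rp_k$. With this convention, positive $x$ corresponds to prices above the reserve.

\paragraph{Landscape requirements.} We study two requirements on a surrogate.
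\begin{itemize}
\item[\Uni{\alpha}] \emph{Unimodality.} For every $F\in\cR_\alpha$, there are no $r<r'$ in $\cC$ with $G_F(r)<0<G_F(r')$, and $G_F(r)\le0$ whenever $r>\bar b$.
\item[\Safe] \emph{Safety}, for a fixed $\delta\in(0,1/4]$. For every $F\in\cR_0$ and $r\in\cC$ with $\Pi(r)\le\Pi(r^*)-\delta$, we have $(r^*-r)G_F(r)\ge0$.
\end{itemize}
The last clause of \Uni{\alpha} says that a price which never sells is not pushed further up. Safety allows any number of local maxima, provided that they are nearly optimal. Both requirements are stated with weak inequalities, which strengthens the lower bounds. Our signed kernels satisfy the strict versions on the support of the bidder. In particular, for $\alpha>0$ they give strictly pseudo-concave objectives.

\section{Related work, challenges and contributions}\label{sec:related}

\subsection{Related Work}

The closest work is that of \citet{croissant}, from which we take the convolution surrogate, the algorithm, and the analysis by bias and gradient second moment. They prove that log-concave kernels preserve pseudo-concavity, and obtain the rate $\tilde O(t^{-1/2})$ for continuously differentiable densities. They do not consider signed kernels or limits on other surrogates. Concave surrogates have the best possible landscape but are not consistent in general \citep{mohri}, and \citet{biggs} gives constant-factor guarantees for some of them. \citet{huang} study the sample complexity of the monopoly price for unrestricted estimators.

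Higher-order kernels go back at least to \citet{bartlett}. \citet{fabian} used higher-order differences in stochastic approximation, and \citet{tsybakov} used kernel gradients to estimate a mode recursively. Applied to revenue, this technique gives the usual non-parametric rate $t^{-2\beta/(2\beta+1)}$ \citep{stone}, with no guarantee on the landscape of a rough bidder. Cancelling bias with a second bandwidth is also an old idea \citep{schucany}. What is new in our kernels is the side and the scale at which the correction is placed, and the fact that it then preserves shape.

The second-order barrier for positive linear operators is due to \citet{korovkin}, and its counterpart for monotone difference schemes to \citet{godunov}. Our lower bound borrows Korovkin's quadratic test function. Results on shape preservation by kernels, from \citet{ibragimov} to \citet{pinelis} and \citet{derbazi}, rest on log-concavity or sign-regularity of the kernel. Our kernels have neither property. We know of no earlier result on the optimal bias-variance trade-off of a revenue surrogate under a landscape constraint.

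\subsection{Challenges}

\paragraph{Signed kernels.} A unimodal function can be a narrow spike, whose smoothing is essentially the kernel itself. A kernel with oscillating lobes therefore cannot preserve unimodality in general. We must use an asymmetry of revenue curves: they can fall abruptly, but they rise with slope at most one.

\paragraph{Arbitrary surrogates.} A general surrogate is not translation invariant, and it may oscillate in $b$ in ways that no smooth bidder detects. Accuracy constrains it only on smooth bidders, while the bidders that threaten its landscape are rough. The lower bound has to connect the two.

\subsection{Contributions}

All our results are expressed through one function, the \emph{reach} $W$, and the associated bias $\eps$:
\begin{equation}\label{eq:reach}
W(\sigma)=\begin{cases}\min\{1,(\sigma^2/\alpha)^{1/4}\}&\text{under \Uni{\alpha}},\\ \sigma^{2/3}&\text{under \Safe},\end{cases}
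\qquad \eps(\sigma)=\sigma^2W(\sigma)^{\beta-2}.
\end{equation}
For $\alpha=0$ we read $W=1$. Let $\sigma_t\le1$ solve $\eps(\sigma)^2=1/(t\sigma)$, and let $\Delta_t=\eps(\sigma_t)$. Explicitly,
\begin{equation}\label{eq:rate}
\Delta_t^2=\frac1{t\sigma_t}=\begin{cases}\min\big\{t^{-\frac45},\ \alpha^{-\frac{\beta-2}{2\beta+6}}\,t^{-\frac{\beta+2}{\beta+3}}\big\}&\text{under \Uni{\alpha}},\\[2pt] t^{-\frac{4\beta+4}{4\beta+7}}&\text{under \Safe}.\end{cases}
\end{equation}

\paragraph{Shape-preserving kernels of every order.} A box kernel keeps its landscape guarantee when any sufficiently flat function is added to it above the reserve (Thm.~\ref{thm:shape}). This freedom gives kernels with bias $O(\eps(\sigma))$ and second moment $O(1/\sigma)$ (Prop.~\ref{prop:bv}). With them, OGA converges at the rate $\Delta_t^2$ (Thm.~\ref{thm:rate}).

\paragraph{Matching lower bounds.} No surrogate that meets the requirement has a better trade-off, even in its dependence on $\alpha$ (Thm.~\ref{thm:frontier} and Cor.~\ref{cor:frontier}). For kernels held fixed over an epoch, we also bound the actual error of OGA from below (Thm.~\ref{thm:ogalower}). Table~\ref{tab} summarises the rates.

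\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
Requirement & Order of the bias in $\sigma$ & Rate\\\hline
None (classical) & $\beta$ & $t^{-2\beta/(2\beta+1)}$\\
No bad local maximum, \Safe & $2+\frac23(\beta-2)$ & $t^{-(4\beta+4)/(4\beta+7)}$\\
Unimodal for MHR bidders, \Uni{1} & $2+\frac12(\beta-2)$ & $t^{-(\beta+2)/(\beta+3)}$\\
Unimodal for regular bidders, \Uni{0} & $2$ & $t^{-4/5}$
\end{tabular}
\caption{Order of the bias at gradient second moment $1/\sigma$, and the resulting mean squared error. The last three rows are shown to be optimal in this paper.}\label{tab}
\end{table}

\section{Signed Kernels that Preserve Pseudo-Concavity}\label{sec:kernels}

\subsection{Perturbing a Box Above the Reserve}

Let $\kappa$ be a bounded measurable function with compact support in $[\sigma,\infty)$ and $\int\kappa=0$. We use the kernel
\[
k(x)=\frac{\one_{|x|\le\sigma}}{2\sigma}+\int_x^\infty\kappa ,
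\]
whose surrogate is
\begin{equation}\label{eq:g}
g(r,b)=\frac{p(r+\sigma,b)-p(r-\sigma,b)}{2\sigma}+\int\kappa(x)\,p(r+x,b)\de x .
\end{equation}
If $r\ge\bar b-\sigma$, then $G_F(r)=-\Pi(r-\sigma)/(2\sigma)\le0$.

The plain box, $\kappa=0$, satisfies \Uni{0}. Indeed $\Pi$ is unimodal by \eqref{eq:slope}, so $G_F$ is non-negative up to $r^*-\sigma$, non-increasing on $[r^*-\sigma,r^*+\sigma]$, and non-positive afterwards. The next theorem shows how much room there is around the box.

\begin{theorem}\label{thm:shape}
Let $g$ be given by \eqref{eq:g}.
\begin{enumerate}
\item Let $\alpha\in(0,1]$ and $\|\kappa\|_\infty\le\alpha/20$. For every $F\in\cR_\alpha$, the smoothed revenue is strictly pseudo-concave on $[20\sigma,\bar b+\sigma)$: there $G_F$ has at most one zero, and $G_F'<0$ at that zero.
\item Let $\sigma\le\delta/2$ and $\|\kappa\|_1\le\delta/4$. For every $F\in\cR_0$ and every $r\in(\sigma,\bar b+\sigma)$ with $\Pi(r)\le\Pi(r^*)-\delta$, we have $(r^*-r)G_F(r)>0$.
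\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The correction involves only prices above $r+\sigma$, so both it and its derivative are at most a multiple of $S(r+\sigma)$. At a zero of $G_F$, strong regularity makes the box term decrease at a speed of order at least $\alpha S(r+\sigma)$. The factor $S(r+\sigma)$ cancels, and no bound on the density is needed. The full proof is in App.~\ref{app:shape}.
\end{proof}

\subsection{Cancelling the Moments}

Let $M=\lceil\beta\rceil$, and let $P_0,\dots,P_M$ be the polynomials of degree at most $M$ with $\int_1^2P_j(x)x^i\de x=\one_{i=j}$ for $0\le i\le M$. For $w\ge\sigma$, set
\begin{equation}\label{eq:kappa}
\kappa(x)=-\one_{w\le x\le2w}\sum_{3\le j\le M,\ j\text{ odd}}\frac{\sigma^{j-1}}{w^{j+1}}\,P_j(x/w).
\end{equation}
With this choice, \eqref{eq:g} differentiates polynomials of degree $M$ exactly. Writing $A=\sum_j\max_{[1,2]}|P_j|\ge1$, we have
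\[
\|\kappa\|_\infty\le A\sigma^2/w^4,\qquad \|\kappa\|_1\le A\sigma^2/w^3 .
\]
A wider correction is flatter but less accurate, so we take the smallest $w$ for which these bounds meet Thm.~\ref{thm:shape}:
\[
w=(20A\sigma^2/\alpha)^{1/4}\ \text{ under \Uni{\alpha}},\qquad w=(4A\sigma^2/\delta)^{1/3}\ \text{ under \Safe}.
\]
If $\alpha=0$, or if $w$ exceeds $w_0=\min\{1/10,(1-\max\cC)/2\}$, we take $\kappa=0$ instead. Call the resulting surrogate $g_\sigma$. It is a piecewise polynomial in $(r,b)$ of bounded degree, so it is evaluated in $O(1)$ operations. Let $\bar\sigma=\min\{w_0,\min\cC/20\}$, reduced to $\delta/2$ under \Safe{} if necessary.

In the upper bounds, $\lesssim$ hides constants that may depend on $\beta$, $\cC$ and $\delta$, but never on $\alpha$, $\sigma$ or $t$.

\begin{proposition}\label{prop:bv}
For $\sigma\le\bar\sigma$, the surrogate $g_\sigma$ meets the chosen requirement. For every $r\in\cC$ and every density $f$ with $\|f\|_\beta<\infty$,
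\[
|G_F(r)-\Pi'(r)|\lesssim\|f\|_\beta\,\eps(\sigma),\qquad \E_F\,g_\sigma(r,b)^2\lesssim\|f\|_\infty/\sigma .
\]
\end{proposition}
\begin{proof} See App.~\ref{app:bv}. \end{proof}

\section{Convergence with a Smooth Bidder}\label{sec:rates}

We run \eqref{eq:oga} with a shrinking kernel, as in the algorithm \textsc{V-Conv-OGA} of \citet{croissant}. For $n=1,2,4,\dots$, the rounds $n<t\le2n$ use $g_\sigma$ with $\sigma=\min\{\sigma_n,\bar\sigma\}$. The starting point $r_1\in\cC$ is arbitrary. By Prop.~\ref{prop:bv}, the objective of every round meets the landscape requirement, whether or not the bidder is smooth.

\begin{theorem}\label{thm:rate}
Suppose that $\|f\|_\beta\le L$, that $r^*\in\cC$, and that $(r-r^*)\Pi'(r)\le-\mu(r-r^*)^2$ on $\cC$ for some $\mu>0$. Let $\gamma_t=\nu/t$ with $\nu\ge2/\mu$. Then for all $t\ge2$,
\[
\E(r_t-r^*)^2\lesssim\Delta_t^2\qquad\text{and}\qquad \E\big[\Pi(r^*)-\Pi(r_t)\big]\lesssim\Delta_t^2 ,
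\]
where the constants also depend on $L$, $\mu$ and $\nu$.
\end{theorem}
\begin{proof} See App.~\ref{app:rate}. \end{proof}

The curvature condition is the one that \citet{croissant} derive from a strongly increasing hazard rate and a lower bound on the revenue over $\cC$. For MHR bidders, the exponent $(\beta+2)/(\beta+3)$ tends to $1$ as $\beta$ grows. Pseudo-concavity is thus compatible with rates arbitrarily close to $1/t$.

\section{Optimality Among All Surrogates}\label{sec:lower}

\subsection{The Bias-Variance Frontier}

A lower bound is stronger when accuracy is asked of fewer bidders. We take $\cC=[2/5,3/5]$ and ask for accuracy only on
\[
\cS_\beta=\{\text{densities $f$ on $[0,1]$ with }\|f-1\|_\beta\le1/10\}.
\]
These bidders have a strongly increasing hazard rate, since $\lambda'=(f'S+f^2)/S^2\ge0.7$. They also satisfy $|\Pi''+2|\le0.3$ and $|\Pi'(1/2)|\le1/80$, so that $|r^*-1/2|\le0.01$.

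The \emph{bias} of $g$ is the largest distance from $r^*$ at which the mean gradient fails to point towards $r^*$. The second moment needs a normalisation, because $g$ can be rescaled. We measure it against the response of $g$ to the tilt $h(b)=b-1/2$ of the density:
\[
B(g)=\sup_{F\in\cS_\beta}\ \sup\big\{|r-r^*|:\ r\in\cC,\ (r^*-r)G_F(r)\le0\big\},\qquad
V(g)=\sup_{r\in\cC}\frac{\int_0^1g(r,b)^2\de b}{\big(\int_0^1g(r,b)h(b)\de b\big)^2}.
\]
A vanishing denominator gives $V(g)=\infty$. The bias is measured in price, and the corresponding loss of revenue is of order $B(g)^2$. For a surrogate that approximates $\Pi'$, the denominator is of order one and $V(g)$ is the usual gradient second moment.

\begin{theorem}\label{thm:frontier}
There is a constant $c>0$, depending only on $\beta$, such that for all $\sigma\le c$ and every surrogate $g$ satisfying \Uni{\alpha} or \Safe,
\[
B(g)\le c\,\eps(\sigma)\quad\Longrightarrow\quad V(g)\ge c/\sigma .
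\]
In the case of \Safe, it is enough that the requirement holds for MHR bidders.
\end{theorem}

\begin{proof}[Proof sketch]
Test $g(r,\cdot)$ against a smooth function that behaves like $(b-r)^2-\sigma^2$ in a window whose width is of order $W(\sigma)$. By accuracy, the result is positive and of order $\sigma^2$. Cut the test function at $r\pm\sigma$. The left piece consists of lost sales, so it gives essentially no positive contribution. The right piece can be completed into an admissible bidder for whom $r$ is already too high, so it gives none either. The whole response must come from the middle piece, which has width $2\sigma$, and this forces a large second moment. The full proof is in App.~\ref{app:frontier}.
\end{proof}

\begin{corollary}\label{cor:frontier}
For $t$ large enough, uniformly in $\alpha$, the infimum of $B(g)^2+V(g)/t$ over all surrogates that meet the requirement is of order $\Delta_t^2$.
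\end{corollary}
\begin{proof}
Thm.~\ref{thm:frontier} at $\sigma=\sigma_t$ gives $B(g)>c\Delta_t$ or $V(g)/t\ge c\Delta_t^2$. Conversely, $|\Pi'(r)|\ge1.7|r-r^*|$ on $\cS_\beta$, so Prop.~\ref{prop:bv} gives $B(g_\sigma)\lesssim\eps(\sigma)$. Applied to the densities $1+h$ and $1$, it also gives $\int g_\sigma(r,b)h(b)\de b=r-\frac32r^2+O(\eps(\sigma))$. Since $r-\frac32r^2\ge0.06$ on $\cC$, we get $V(g_\sigma)\lesssim1/\sigma$ for small $\sigma$.
\end{proof}

\subsection{The Error of Online Gradient Ascent}

For kernels, the trade-off is also a lower bound on the error of the iterates.

\begin{theorem}\label{thm:ogalower}
Let $k$ be a kernel of bounded variation, supported in $[-1/5,1/5]$, with $\int k=1$ and $\|k\|_1\le5$, whose surrogate $g$ satisfies \Uni{\alpha} or \Safe. Run \eqref{eq:oga} with $g$ during the rounds $n<t\le2n$, from any $r_n\in\cC$ determined by the past. Let the steps be deterministic and non-increasing, with $\gamma_t\ge\nu/t$ and $\gamma_t\|g\|_\infty\le1/20$. Then, for $n\ge n_0$,
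\[
\sup_{F\in\cS_\beta}\ \max_{n\le t\le2n}\E(r_t-r^*)^2\ \ge\ c\,\Delta_n^2 ,
\]
where $c>0$ and $n_0$ depend only on $\beta$ and $\nu>0$.
\end{theorem}
\begin{proof} See App.~\ref{app:ogalower}. \end{proof}

The kernel and the steps may depend on $n$. The algorithm of Sec.~\ref{sec:rates} satisfies these conditions in every late epoch, so it is rate-optimal in this family.

\section{Discussion}

Keeping a benign landscape on rough bidders has a polynomial cost on smooth ones as soon as $\beta>2$. The cost is governed by how deep a negative lobe of width $w$ may be. Safety allows a constant depth, and unimodality on $\cR_\alpha$ allows a depth of order $\alpha w$. The lobe must cancel the second moment $\sigma^2$ of the core, which requires $w^3\asymp\sigma^2$ in the first case and $\alpha w^4\asymp\sigma^2$ in the second.

\paragraph{Scope of the lower bounds.} Thm.~\ref{thm:frontier} concerns one surrogate evaluated on one bid at a time, and Thm.~\ref{thm:ogalower} concerns a kernel held fixed over an epoch. Neither limits arbitrary real-time algorithms, which could keep further statistics and use them to leave a bad local maximum.

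\paragraph{Open questions.} Our bandwidths depend on $\beta$, and we do not know whether adapting to an unknown smoothness has a further cost under a landscape constraint. Also, the bidders in our lower bound have densities that turn sharply upwards just above the reserve. Requiring unimodality only for log-concave densities excludes them and may lead to another exponent.

\appendix

\section{Proofs of Sec.~\ref{sec:kernels}}

\subsection{Preservation of the Landscape}\label{app:shape}

\begin{proof}[Proof of Thm.~\ref{thm:shape}]
Write $y_\pm=r\pm\sigma$ and
\[
G_F(r)=\frac{\Pi(y_+)-\Pi(y_-)}{2\sigma}+R(r),\qquad R(r)=\int\kappa(x)\Pi(r+x)\de x .
\]
The function $\Pi$ is absolutely continuous and vanishes outside $[0,1]$, so $R$ is $C^1$. On $[y_+,\infty)$ we have $\Pi\le S(y_+)$ and $|\Pi'|\le S+f$. Hence
\begin{equation}\label{eq:R}
|R(r)|\le\min\{\|\kappa\|_\infty,\|\kappa\|_1\}\,S(y_+),\qquad |R'(r)|\le2\|\kappa\|_\infty S(y_+).
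\end{equation}
If $0<y_-<\bar b\le y_+$, then $G_F(r)=-\Pi(y_-)/(2\sigma)<0$.

\medskip\noindent\emph{Part 1.} Let $r\in[20\sigma,\bar b+\sigma)$ be a zero of $G_F$. By the last remark $y_+<\bar b$, so $G_F$ is $C^1$ near $r$. It suffices to show that $G_F'(r)<0$, since a continuous function that crosses downwards at each of its zeros has at most one.

Let $\ell=\Pi'/\Pi$. At the zero, $\Pi(y_-)/\Pi(y_+)=1+2\sigma R(r)/\Pi(y_+)$. By \eqref{eq:R}, the last term has absolute value at most $\alpha\sigma/(10y_+)\le1/2$. Using $|\log(1+x)|\le2|x|$ and the mean value theorem for $\log\Pi$, we find $y\in(y_-,y_+)$ with $|y\ell(y)|\le\alpha/10$. By \eqref{eq:slope}, $\psi(y)/y=-y\ell(y)/(1-y\ell(y))$, so $|\psi(y)|\le\alpha y/9$.

Put $\tilde\psi(z)=\psi(y)+\alpha(z-y)$ and $\tilde\ell(z)=1/z-1/(z-\tilde\psi(z))$. For $z\in[y_-,y_+]$ we have $z\ge19\sigma$, and so
\[
|\tilde\psi(z)|\le\Big(\frac{21}{19\cdot9}+\frac2{19}\Big)\alpha z\le\frac{\alpha z}4 .
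\]
It follows that
\[
\tilde\ell'(z)=-\frac1{z^2}+\frac{1-\alpha}{(z-\tilde\psi(z))^2}\le\frac1{z^2}\Big(\frac{1-\alpha}{1-\alpha/2}-1\Big)\le-\frac\alpha{2z^2}.
\]
Strong regularity gives $\psi(y_+)\ge\tilde\psi(y_+)$ and $\psi(y_-)\le\tilde\psi(y_-)$. Thus $\ell(y_+)\le\tilde\ell(y_+)$ and $\ell(y_-)\ge\tilde\ell(y_-)\ge-1/(3y_-)$. Since also $\ell(y_-)\le1/y_-$, we obtain
\[
\ell(y_+)-\ell(y_-)\le-\frac{\alpha\sigma}{y_+^2},\qquad |\ell(y_-)|\le\frac2{y_+}.
\]
Finally, we use $\Pi(y_+)-\Pi(y_-)=-2\sigma R(r)$, the bounds \eqref{eq:R} and $y_+\le1$:
\[
G_F'(r)=\Pi(y_+)\frac{\ell(y_+)-\ell(y_-)}{2\sigma}-R(r)\ell(y_-)+R'(r)\le\frac{S(y_+)}{y_+}\Big(-\frac\alpha2+\frac\alpha{10}+\frac\alpha{10}\Big)<0 .
\]

\medskip\noindent\emph{Part 2.} Recall that $\Pi$ is unimodal and that $\Pi'\le1$.

Suppose that $r>r^*$. We may assume $y_+<\bar b$. We have $\Pi(y_-)\ge\Pi(r)$: this follows from unimodality if $y_-\ge r^*$, and from $\Pi(y_-)\ge\Pi(r^*)-\sigma$ otherwise. Next, $\delta\le\int_{r^*}^r\psi f\le\psi(r)$. For $z\in[r,y_+]$ we therefore have $f(z)=S(z)/(z-\psi(z))\ge S(y_+)$ and $\Pi'(z)\le-\delta S(y_+)$. With \eqref{eq:R}, this gives $G_F(r)\le(-\delta/2+\delta/4)S(y_+)<0$.

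Suppose that $r<r^*$. Then $r^*-r\ge\delta$, and every $z\in[y_-,y_+]$ satisfies $z<r^*$ and
\[
\delta/2\le\Pi(r^*)-\Pi(z)=\int_z^{r^*}(-\psi)f\le|\psi(z)|S(z).
\]
Also $S(z)\ge\Pi(r^*)\ge\delta$. Hence $1/\Pi'(z)=(z+|\psi(z)|)/(|\psi(z)|S(z))\le3/\delta$, and $G_F(r)\ge\delta/3-\delta/4>0$.
\end{proof}

\subsection{Bias and Second Moment}\label{app:bv}

\begin{proof}[Proof of Prop.~\ref{prop:bv}]
The requirement follows from Thm.~\ref{thm:shape} and the remarks before it. By \eqref{eq:kappa},
\[
\frac{\sigma^j-(-\sigma)^j}{2\sigma}+\int\kappa(x)x^j\de x=\one_{j=1}\qquad(0\le j\le M).
\]
The Taylor expansion of $\Pi(r+x)$ to degree $M$ has remainder $O(\|f\|_\beta|x|^{\beta+1})$, and all the prices involved lie in $[0,1]$. Therefore
\[
|G_F(r)-\Pi'(r)|\lesssim\|f\|_\beta\big(\sigma^\beta+\|\kappa\|_1w^{\beta+1}\big)\lesssim\|f\|_\beta\,\sigma^2w^{\beta-2}\lesssim\|f\|_\beta\,\eps(\sigma).
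\]
When the correction is dropped, the error is $O(\|f\|_\beta\sigma^2)$ because $\Pi''$ is Lipschitz. In that case $W(\sigma)\gtrsim1$, so the same bound holds.

The first term of \eqref{eq:g} equals $1$ for $b\ge r+\sigma$, vanishes for $b<r-\sigma$, and has absolute value at most $1/(2\sigma)$ in between. The second has absolute value at most $\|\kappa\|_1\le1$. This gives the second moment.
\end{proof}

\section{Proof of Sec.~\ref{sec:rates}}\label{app:rate}

\begin{proof}[Proof of Thm.~\ref{thm:rate}]
The sequence $\sigma_t$ is non-increasing. For $n<t\le2n$ we thus have $\Delta_n^2\le2\Delta_t^2$ and $1/\sigma_n\le1/\sigma_t$. By Prop.~\ref{prop:bv}, the gradient of round $t$ has bias $O(\Delta_t)$ and second moment $O(1/\sigma_t)$.

Let $u_t=\E(r_t-r^*)^2$. We use that the projection is a contraction, and bound the bias term by $2xy\le\mu x^2+y^2/\mu$. For $t\ge2$,
\[
u_t\le(1-\mu\gamma_t)u_{t-1}+O\big(\gamma_t\Delta_t^2+\gamma_t^2/\sigma_t\big)\le\Big(1-\frac2t\Big)u_{t-1}+O\Big(\frac1{t^2\sigma_t}\Big).
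\]
Hence $t(t-1)u_t\le(t-1)(t-2)u_{t-1}+O(1/\sigma_t)$. Summing gives $t(t-1)u_t\lesssim t/\sigma_t$, that is, $u_t\lesssim\Delta_t^2$. The revenue bound follows because $\Pi'(r^*)=0$ and $|\Pi''|\le3L$.
\end{proof}

\section{Proofs of Sec.~\ref{sec:lower}}

Hidden constants now depend only on $\beta$, and in App.~\ref{app:ogalower} also on $\nu$. For a signed function $\varphi$ on $[0,1]$, write
\[
G_\varphi(r)=\int_0^1g(r,b)\varphi(b)\de b,\qquad D_\varphi(r)=\int_r^1\varphi-r\varphi(r).
\]
For a density $f$ we have $D_f=\Pi'$. Let $I=[\frac12,\frac12+\frac1{2000}]$. We have $\|h\|_\beta=1$, and $D_h(r)=r-\frac32r^2\in[\frac19,\frac18]$ on $I$.

\subsection{Three Lemmas}

The first lemma extends accuracy from $\cS_\beta$ to all smooth functions.

\begin{lemma}\label{lem:linear}
Let $B(g)\le B$, where $0<B\le1/3000$. For every $r\in I$ we have $G_h(r)>0$, and for every $\varphi$ with $\|\varphi\|_\beta<\infty$,
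\[
\Big|\frac{D_h(r)}{G_h(r)}\,G_\varphi(r)-D_\varphi(r)\Big|\lesssim B\|\varphi\|_\beta .
\]
\end{lemma}
\begin{proof}
Let $f_r=1+sh$ with $s=(2r-1)/D_h(r)$, so that $D_{f_r}(r)=0$ and $|s|\le1/100$. Suppose first that $D_\varphi(r)=0$ and $\|\varphi\|_\beta\le1/100$. The two functions $f_r+\varphi\pm30Bh$ have mass in $[0.99,1.01]$, and after normalisation they belong to $\cS_\beta$. Their revenue curves satisfy $\pm\Pi'(r)>3B$. Since $|\Pi''|\le2.3$, it follows that $\pm(r^*-r)>B$, so their mean gradients at $r$ have the strict signs $\pm$. This gives $G_h(r)>0$ and $|G_{f_r+\varphi}(r)|\le30B\,G_h(r)$. Subtracting the case $\varphi=0$ yields $|G_\varphi(r)|\le60B\,G_h(r)$.

For general $\varphi$, apply this to a suitable multiple of $\varphi-(D_\varphi(r)/D_h(r))h$, a function of norm at most $10\|\varphi\|_\beta$.
\end{proof}

\begin{lemma}\label{lem:lost}
Under either requirement, for every $r\in I$ we have $g(r,b)\le0$ for almost every $b\in(1/3,r)$.
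\end{lemma}
\begin{proof}
Let $b\in(1/3,r)$ be a Lebesgue point of $g(r,\cdot)$, and let $F_N$ have density proportional to $e^{Ny}$ on $[0,b]$. This bidder is MHR, he never buys at the price $r$, and his optimal revenue tends to $b>\delta$. Either requirement gives $G_{F_N}(r)\le0$ for large $N$, and $G_{F_N}(r)\to g(r,b)$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $\lambda_0>0$ be such that $(1-\alpha)y-1/\lambda_0(y)$ is non-decreasing on an interval, and let $\lambda_1\ge0$ be non-decreasing there. Then $(1-\alpha)y-1/(\lambda_0(y)+\lambda_1(y))$ is non-decreasing.
\end{lemma}
\begin{proof}
Let $y<y'$ and $a=\lambda_1(y)$. The map $v\mapsto v/(1+av)$ is non-decreasing and $1$-Lipschitz on $\R_+$. Hence
\[
\frac1{\lambda_0(y')+\lambda_1(y')}-\frac1{\lambda_0(y)+a}\le\frac1{\lambda_0(y')+a}-\frac1{\lambda_0(y)+a}\le\Big(\frac1{\lambda_0(y')}-\frac1{\lambda_0(y)}\Big)_+\le(1-\alpha)(y'-y).\qedhere
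\]
\end{proof}

\subsection{The Frontier}\label{app:frontier}

\begin{proof}[Proof of Thm.~\ref{thm:frontier}]
We show that the ratio defining $V(g)$ is at least $c/\sigma$ at some $r\in I$. Let $\theta\le1/6000$ be a small constant, on which the hidden constants below do not depend. Set
\[
w=\theta W(\sigma),\qquad B=\theta^{\beta+3}\eps(\sigma),\qquad y_j=\tfrac12+jw .
\]
Then $Bw^{2-\beta}=\theta^5\sigma^2$ and $[y_0,y_3]\subset I$. Since $W(\sigma)\ge\sigma^{2/3}$, we have $\sigma\le w/2$ once $\sigma\le(\theta/2)^3$. Assume that $B(g)\le B$.

For $r\in I$, multiply $g(r,\cdot)$ by the positive number $D_h(r)/G_h(r)$. This changes neither the requirements nor the ratio in $V(g)$. By Lemma~\ref{lem:linear}, we now have
\begin{equation}\label{eq:acc}
|G_\varphi(r)-D_\varphi(r)|\lesssim B\|\varphi\|_\beta\qquad(r\in I).
\end{equation}

\medskip\noindent\emph{Step 1: a base hazard rate.} We choose a smooth $\lambda_0>0$ on $[0,1]$ and set $S_0(y)=\exp(-\int_0^y\lambda_0)$, $f_0=\lambda_0S_0$ and $\Pi_0(y)=yS_0(y)$.

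Under \Safe, fix once and for all a non-decreasing $\lambda_0$ with $S_0(1/3)\ge0.9$ and $S_0(1/2)\le0.01$. In this case $w^3=\theta^3\sigma^2$.

Under \Uni{\alpha}, let $\eta=\theta^4\sigma^2/w^3$. By \eqref{eq:reach}, $\alpha w\le\eta\le\theta$. Fix a smooth non-increasing $\tau$ that equals $1$ on $[0,1/4]$ and $0$ on $[2/5,1]$, and set
\[
\psi_0(y)=\eta+\alpha(y-\tfrac12)-\tau(y),\qquad 1/\lambda_0(y)=y-\psi_0(y)\in[\tfrac18,2].
\]
Then $\psi_0(y)-\alpha y$ is non-decreasing, and $\eta\le\psi_0\le4\eta$ on $[y_0,y_3]$. Since $\Pi_0'=-\psi_0f_0$,
\begin{equation}\label{eq:neg}
-\Pi_0'(y_0)\,w^3\gtrsim\theta^4\sigma^2\qquad\text{under \Uni{\alpha}}.
\end{equation}

In both cases, each derivative of $S_0$ is bounded uniformly in all the parameters, and
\begin{equation}\label{eq:base}
\Pi_0\gtrsim1\quad\text{and}\quad|\Pi_0'|\,w^3\lesssim\theta^3\sigma^2\qquad\text{on }[y_0,y_3].
\end{equation}

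\medskip\noindent\emph{Step 2: test functions and test bidders.} We use three smooth functions, each obtained from a fixed profile by rescaling to width $w$.
\begin{itemize}
\item $q$ is log-concave, equals $1$ on $[0,y_5]$, is positive before $y_6$ and vanishes afterwards. The survival function of the standard log-concave bump on $[y_5,y_6]$ will do.
\item $\chi$ takes values in $[0,1]$, equals $1$ on $[y_1,y_4]$ and vanishes outside $[y_0,y_5]$.
\item $\rho$ is a probability density supported in $[y_2,y_3]$.
\end{itemize}
For a continuous function $m$ on $[0,1]$, let
\[
U_m(y)=\int_y^1qm,\qquad \varphi_m=-(S_0U_m)'=S_0\,q\,m+f_0U_m,\qquad L_r(m)=G_{\varphi_m}(r).
\]
Call $m$ \emph{tame} if it is smooth and $\|m^{(j)}\|_\infty\lesssim w^{2-j}$ for $0\le j\le\lceil\beta\rceil$. The same bounds then hold for $\varphi_m$, and interpolation between the last two orders gives $\|\varphi_m\|_\beta\lesssim w^{2-\beta}$. Since $D_{\varphi_m}=(\Pi_0U_m)'$, \eqref{eq:acc} shows that for tame $m$ and $r\in[y_0,y_3]$,
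\begin{equation}\label{eq:tame}
L_r(m)=\Pi_0'(r)U_m(r)-\Pi_0(r)m(r)+O(\theta^5\sigma^2),\qquad |U_m(r)|\lesssim w^3 .
\end{equation}

Now let $m\not\equiv0$ be continuous and non-decreasing, zero on $[0,y_2]$ and constant on $[y_5,1]$. The density proportional to $qm$ has a continuous, non-decreasing hazard rate $\lambda_1$. Indeed, this density is non-decreasing up to $y_5$, and is a multiple of the log-concave function $q$ afterwards. The function $\varphi_m/U_m(0)$ is then the density of a bidder with support $[0,y_6]$ and hazard rate $\lambda_0+\lambda_1$. By Lemma~\ref{lem:min}, this \emph{test bidder} belongs to $\cR_\alpha$ under \Uni{\alpha}, and to $\cR_1$ under \Safe.

For $r\in[y_2,y_3]$, define the tame function
\[
m_r(y)=-\sigma^2+\int_r^y2(z-r)\chi(z)\de z .
\]
It equals $(y-r)^2-\sigma^2$ on $[y_1,y_4]$. Split it as $m_r=m_r^++m_r^--m_r^0$, where
\[
m_r^+=m_r\one_{y>r+\sigma},\qquad m_r^-=m_r\one_{y<r-\sigma},\qquad m_r^0(y)=(\sigma^2-(y-r)^2)_+ .
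\]
All three pieces are continuous and non-negative, and $m_r^+$ defines a test bidder.

\medskip\noindent\emph{Step 3: there is $r\in[y_2,y_3]$ with $L_r(m_r^+)\le0$.} Under \Safe, any $r$ will do. The test bidder yields revenue at least $0.3$ at the price $1/3$, and at most $0.01$ at every price above $1/2$. So $r$ lies above his monopoly price and loses more than $\delta$.

Under \Uni{\alpha}, consider the average $\bar m=\int m_r^+\rho(r)\de r$. It vanishes on $[0,y_2]$, and
\[
\bar m'(y)=\chi(y)\int_\sigma^\infty2x\,\rho(y-x)\de x .
\]
Only $x\le3w$ contributes on the support of $\chi$, and further derivatives fall on $\chi$ and $\rho$. Thus $\bar m$ is tame. Moreover $\bar m\ge w^2-\sigma^2\ge w^2/2$ on $[y_4,y_5]$, so $U_{\bar m}(y_0)\ge w^3/2$. By \eqref{eq:neg} and \eqref{eq:tame}, for some $c_1\gtrsim1$,
\[
\int L_{y_0}(m_r^+)\rho(r)\de r=L_{y_0}(\bar m)\le-c_1\theta^4\sigma^2+O(\theta^5\sigma^2)<0
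\]
when $\theta$ is small enough. Hence $L_{y_0}(m_r^+)<0$ for some $r\in[y_2,y_3]$. The mean gradient of the corresponding test bidder is negative at $y_0<r$. By unimodality, it is non-positive at $r$.

\medskip\noindent\emph{Step 4: the left piece.} Fix this $r$. The function $\varphi=\varphi_{m_r^-}$ is non-negative and supported in $[0,r-\sigma]$. Let $\zeta$ be a fixed smooth function with values in $[0,1]$, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/5,1]$. By Lemma~\ref{lem:lost}, $G_{\zeta\varphi}(r)\le0$. On $[0,1/2]$, the function $m_r^-$ is a constant of order $w^2$, so $\|(1-\zeta)\varphi\|_\beta\lesssim w^2$. Since $D_{(1-\zeta)\varphi}(r)=0$, \eqref{eq:acc} gives
\[
L_r(m_r^-)\le O(Bw^2)\le O(\theta^5\sigma^2).
\]

\medskip\noindent\emph{Step 5: the middle piece.} By \eqref{eq:base} and \eqref{eq:tame}, $L_r(m_r)=\Pi_0(r)\sigma^2+O(\theta^3\sigma^2)$. With Steps 3 and 4, and $\theta$ small enough,
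\[
L_r(m_r^0)=L_r(m_r^+)+L_r(m_r^-)-L_r(m_r)\le-\tfrac12\Pi_0(r)\sigma^2 .
\]
The function $m_r^0$ is at most $\sigma^2$ and has support of length $2\sigma$, so $\|\varphi_{m_r^0}\|_2^2\lesssim\sigma^5$. The Cauchy--Schwarz inequality gives $\int_0^1g(r,b)^2\de b\gtrsim\sigma^4/\sigma^5$. Under our normalisation $G_h(r)=D_h(r)\le1/8$, and the claim follows.
\end{proof}

\subsection{The Lower Bound for Online Gradient Ascent}\label{app:ogalower}

\begin{proof}[Proof of Thm.~\ref{thm:ogalower}]
Let $u^2$ be the supremum in the statement. Suppose that $u\le c'\Delta_n$ for a small constant $c'$, as otherwise there is nothing to prove.

Integration by parts gives, for almost every $b$,
\[
g(r,b)=\int_0^bk(y-r)\de y-b\,k(b-r),\qquad\text{and}\qquad G_F(r)=\int\Pi'(r+x)k(x)\de x .
\]
For $r\in\cC$, the function $k(\cdot-r)$ is supported in $[1/5,4/5]$. Uniformly over $r\in\cC$ and $F\in\cS_\beta$, we therefore have
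\begin{equation}\label{eq:kernelfacts}
\E_F|g(r,b)|\lesssim1,\qquad 1+\mathrm{Var}_F\,g(r,b)\asymp1+\|k\|_2^2\asymp1+\int_0^1g(r,b)^2\de b,\qquad -\tfrac72\le G_F'(r)\le-\tfrac12 .
\end{equation}
The last bound uses $|\Pi''+2|\le0.3$, $\int k=1$ and $\|k\|_1\le5$.

Fix $F\in\cS_\beta$. Let $x_t=r_t-r^*$, and let $\hat g_t=(x_t-x_{t-1})/\gamma_t$ be the gradient after projection, so that $|\hat g_t|\le|g(r_{t-1},b_t)|$. Summation by parts and the monotonicity of the steps give
\[
\Big\|\sum_{t=n+1}^{2n}\hat g_t\Big\|_{L^2}\le\frac{2u}{\gamma_{2n}}\lesssim nu .
\]
If $|x_{t-1}|\le1/25$, then $r_{t-1}\in[0.45,0.55]$ and the projection is inactive. Otherwise, the conditional mean of $\hat g_t$ and the number $G_F(r^*)$ are both $O(1)=O(|x_{t-1}|)$. In both cases, by \eqref{eq:kernelfacts}, the conditional mean of $\hat g_t$ is $G_F(r^*)+O(|x_{t-1}|)$. Let $N$ be the sum of the martingale differences of the $\hat g_t$. Since $\E N=0$,
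\[
n^2G_F(r^*)^2+\E N^2=\E\big(nG_F(r^*)+N\big)^2\lesssim n^2u^2 .
\]

This has two consequences. First, $|G_F(r^*)|\lesssim u$ for every $F\in\cS_\beta$, so $B(g)\lesssim u$ by \eqref{eq:kernelfacts}. Second, $|x_{t-1}|\le1/25$ with probability at least $1-625u^2\ge1/2$, so $\E N^2\ge\frac n2\inf_{r\in\cC}\mathrm{Var}_F\,g(r,b)$. By \eqref{eq:kernelfacts}, $\int_0^1g(r,b)^2\de b\lesssim1+nu^2$ for all $r\in\cC$.

It remains to bound the denominator in $V(g)$. For $r\in I$, the densities $f_\pm=1\pm h/10$ belong to $\cS_\beta$ and satisfy $\pm D_{f_\pm}(r)\ge0.01$. Their monopoly prices are thus at distance at least $0.004$ from $r$, on either side. Hence $\pm G_{f_\pm}(r)\ge0.002-O(u)$, and $G_h(r)=5(G_{f_+}(r)-G_{f_-}(r))\gtrsim1$.

For $c'$ small and $n$ large, the proof of Thm.~\ref{thm:frontier} applies with $\sigma=\sigma_n$. It provides $r\in I$ with
\[
n\Delta_n^2=\frac1{\sigma_n}\lesssim\frac{\int_0^1g(r,b)^2\de b}{G_h(r)^2}\lesssim1+nu^2 .
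\]
Since $W(\sigma)\ge\sigma^{2/3}$, we have $1/\sigma_n\ge n^{3/(4\beta+7)}$ for every $\alpha$. The constant term is therefore negligible for large $n$, and $u^2\gtrsim\Delta_n^2$.
\end{proof}

\end{document}
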